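\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\emp}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning with Weight Decay: Dimension-Free Fast Rates without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
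We study square loss regression with the penalty $\lambda\|\theta\|^2$ for non-convex models, such as neural networks, that see the input through finitely many linear indices. The input dimension is arbitrary and the model may be misspecified. For convex problems the penalized risk can be minimized at the rate $(\lambda n)^{-1}$. Without convexity, norm-based bounds give $(\lambda n)^{-1/2}$. We prove that a penalized Star estimator, which mixes two models, attains $(\lambda n)^{-2/3}$ for every Lipschitz model and, up to a logarithm, the convex rate for every smooth model. No mixture of any size improves these exponents, and no single model improves the exponent $1/2$. Against two-layer ReLU networks of width $k$, with $\lambda$ fixed, the minimax rate is $\min\{k^{1/3}n^{-2/3},n^{-1/2}\}$ up to a power of $\log k$, and a network of width $2k$ attains it.
\end{abstract}

\section{Introduction}

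Rates faster than $n^{-1/2}$ come from curvature, and there are two standard sources of it. One is the regularizer. For a convex Lipschitz loss of a linear predictor, the minimizer of the empirical risk plus $\lambda\|\theta\|^2$ is within $O(1/(\lambda n))$ of the best penalized risk, for every distribution and in every dimension. This follows in expectation from stability \cite{BE02}, and Sridharan, Shalev-Shwartz and Srebro \cite{SSS08} proved it in deviation. Both arguments need the whole objective to be convex in $\theta$, which fails already for one neuron.

The other source is the loss. Here too convexity matters, as long as the estimator must belong to the class \cite{LBW98}. Liang, Rakhlin and Sridharan \cite{LRS15} showed how to dispense with it. For an arbitrary class, the two-step Star estimator of Audibert \cite{Aud07} has excess square loss bounded by an offset Rademacher complexity. This recovers the entropy rates of \cite{RST17}, and it has since been extended to other losses and estimators \cite{Vij21,KRV22}.

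We ask whether convexity can be removed from the first theory as it was from the second. Applying the offset bound does not answer the question. A ball of linear predictors in infinite dimension has entropy of order $\varepsilon^{-2}$, so its worst-case offset complexity is essentially $n^{-1/2}$ (see \cite{JPR25} for such lower bounds). The norm-based bounds for neural networks \cite{NTS15,Bach17,GRS18} have the same order. The faster rates that we know of for non-convex models involve the dimension or the decay of a spectrum, or they assume a benign population landscape, as in \cite{MBM18,FSS18}.

Our starting point is that the penalty, although it does not make the objective convex, makes its set of near-minimizers thin. Consider the neuron $f_\theta(x)=\ip{\theta}{x}_+$ with $\|X\|\le1$. The minimizer is far from unique. If $X$ is uniform on $\{\pm e_1,\ldots,\pm e_D\}$, $\E[Y|X]=1/2$ and $D\ge1/\lambda$, there are $2^D$ minimizers, with coordinates $\pm\eta$ for some $\eta\asymp1/(\lambda D)$. Their entropy at scale $\eta$ is of order $1/(\lambda\eta)$. We show that this example is the worst possible. If the indices $\ip{\theta}{X}$ of two near-minimizers are $\eta$-close in $L_2$, their parameters must be $O(\sqrt{\eta/\lambda})$-close, since otherwise their midpoint would beat the minimum. Only $O(1/(\lambda\eta))$ principal directions of $X$ can then tell them apart. The entropy exponent drops from $2$ to $1$, and the balance $n\eta^2\asymp1/(\lambda\eta)$ gives the rate $(\lambda n)^{-2/3}$.

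Our results are as follows. For models with smoothness $s\in[1,2]$, a penalized Star estimator has excess penalized risk of order
\[
(\lambda n)^{-2/(4-s)},
\]
with an extra logarithm at $s=2$ (Theorem~\ref{thm:main}). The bound has exponential tails, needs only a second moment of the inputs, and improves under spectral decay. The exponents are optimal among all mixtures, whereas an estimator that returns a single model cannot beat $(\lambda n)^{-1/2}$ (Theorem~\ref{thm:lower}). For two-layer ReLU networks, a mixture is itself a network with the same penalty, and we determine the minimax rate jointly in the width and the sample size (Theorems~\ref{thm:relu} and~\ref{thm:relulower}). Finally, when a norm constraint is active, the same rates hold for the ordinary excess loss of the ordinary Star estimator (Corollary~\ref{cor:ball}).

\section{Problem Description and the Estimator}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\sim P$ with $|Y|\le1$. The parameter set $\Theta$ is a closed convex subset of a separable Hilbert space with norm $\|\cdot\|$, and each $\theta\in\Theta$ defines a predictor $f_\theta$ with values in $[-1,1]$. Let $L(f)=\E(f(X)-Y)^2$, and let $\pen:\Theta\to[0,\infty)$ be a penalty. A \emph{mixture} is a finitely supported probability measure $\pi$ on $\Theta$. It predicts with $f_\pi=\int f_\theta\,d\pi$ and pays the average penalty of its members:
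\[
J(\pi)=L(f_\pi)+\int\pen(\theta)\,d\pi(\theta).
\]
We identify $\theta$ with the point mass $\delta_\theta$. The excess risk is measured against the best single model,
\[
\exc(\pi)=J(\pi)-J(\theta^*),\qquad \theta^*\in\argmin_{\theta\in\Theta}J(\theta),\qquad f^*=f_{\theta^*}.
\]
Write $\emp$ for the sample average and $\hJ$ for the empirical version of $J$. The $L_2$ norms under $P$ and under the sample are $\|\cdot\|_P$ and $\|\cdot\|_n$. The \emph{penalized Star estimator} is $\hpi=(1-\alpha)\delta_{\theta_1}+\alpha\delta_{\theta_2}$, where
\begin{equation}\label{eq:star}
\theta_1\in\argmin_{\theta\in\Theta}\hJ(\theta),\qquad
(\alpha,\theta_2)\in\argmin_{\beta\in[0,1],\,\theta\in\Theta}\hJ\big((1-\beta)\delta_{\theta_1}+\beta\delta_\theta\big).
\end{equation}
If $\alpha=0$ we set $\theta_2=\theta_1$. For $\pen=0$ this is the estimator of \cite{Aud07,LRS15}. A penalty that is linear in the mixing weights also appears in $Q$-aggregation \cite{DRZ12}.

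We need one condition on the model and one on the penalty.

\begin{definition}[Smoothness]\label{def:smooth}
The model has smoothness $s\in[1,2]$ if there are bounded linear maps $A_x$ from the parameter space to a Euclidean space, with $\E\tr A_X^*A_X<\infty$, such that for all $x$ and all $\theta,\theta'\in\Theta$,
\[
|f_\theta(x)-f_{\theta'}(x)|\le|A_x(\theta-\theta')|,\qquad
|f_\theta(x)+f_{\theta'}(x)-2f_{(\theta+\theta')/2}(x)|\le|A_x(\theta-\theta')|^s.
\]
\end{definition}

For $s=1$ the second inequality follows from the first. For a neuron $f_\theta(x)=\sigma(\ip{\theta}{x})$ we take $A_x\theta=\ip{\theta}{x}$. Then $s=1$ holds if $\sigma$ is $1$-Lipschitz, and $s=2$ holds if $\sigma'$ is $1$-Lipschitz as well. Define
\[
\Sigma=\E A_X^*A_X,\qquad \|v\|_\Sigma^2=\ip{v}{\Sigma v}=\E|A_Xv|^2,\qquad N(\mu)=\tr\big(\Sigma(\Sigma+\mu)^{-1}\big).
\]
The function $N$ is the effective dimension of kernel ridge regression \cite{CD07}. We fix $q\in(0,1]$ and $\kappa$ such that
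\begin{equation}\label{eq:cap}
N(\mu)\le\kappa\mu^{-q}\quad\text{for all }\mu>0.
\end{equation}
This is no restriction, because \eqref{eq:cap} always holds with $q=1$ and $\kappa=\tr\Sigma$.

\begin{definition}[Curvature]\label{def:curv}
The problem has curvature $\lambda>0$ if for all $\theta,\theta'\in\Theta$,
\[
L(f_{(\theta+\theta')/2})+\frac{\pen(\theta)+\pen(\theta')}{2}\ \ge\ J(\theta^*)+\frac\lambda4\|\theta-\theta'\|^2 .
\]
\end{definition}

Weight decay, $\pen(\theta)=\lambda\|\theta\|^2$, has curvature $\lambda$ for \emph{every} model and \emph{every} distribution. Indeed, by the parallelogram law the left side equals $J(\frac{\theta+\theta'}2)+\frac\lambda4\|\theta-\theta'\|^2$.

We assume that the minima above are attained and are selected measurably. They are attained in all our examples, where $L(f_\theta)$ and the values $f_\theta(X_i)$ are weakly continuous on bounded sets. The letter $C$ denotes constants that may change from line to line and depend only on their subscripts.

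\section{Two Geometric Inequalities}

Two models can be averaged through their predictions or through their parameters, and each way gives an inequality. The first is a penalized form of the geometric inequality of \cite{LRS15}. It rests on the identity
\begin{equation}\label{eq:identity}
J\big((1-\beta)\delta_\theta+\beta\delta_{\theta'}\big)=(1-\beta)J(\theta)+\beta J(\theta')-\beta(1-\beta)\|f_\theta-f_{\theta'}\|_P^2,
\end{equation}
which also holds with $\hJ$ and $\|\cdot\|_n$.

\begin{lemma}[Averaging predictions]\label{lem:pred}
Let $M(\theta)=\hJ(\theta)-\hJ(\hpi)$. For every $\theta\in\Theta$,
\[
\|f_\theta-f_{\theta_1}\|_n^2\le4M(\theta),\qquad \alpha^2M(\theta_2)\le M(\theta_1)\le M(\theta).
\]
Moreover, $\hJ(\theta_2)\le\hJ(\theta_1)+4$.
\end{lemma}

\begin{proof}
Compare $\hpi$ with the equal mixture of $\theta_1$ and $\theta$. Since $\hJ(\theta_1)\le\hJ(\theta)$, identity \eqref{eq:identity} gives $\hJ(\hpi)\le\hJ(\theta)-\frac14\|f_\theta-f_{\theta_1}\|_n^2$. This is the first claim. The bound $M(\theta_1)\le M(\theta)$ is the definition of $\theta_1$.

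Put $a=\hJ(\theta_2)-\hJ(\theta_1)\ge0$ and $b=\|f_{\theta_2}-f_{\theta_1}\|_n^2\le4$. Then $\alpha$ minimizes $\beta a-\beta(1-\beta)b$ over $[0,1]$. If $\alpha=0$ or $b=0$, then $a=0$ and $M(\theta_1)=M(\theta_2)=0$. Otherwise $a=(1-2\alpha)b\le4$, and therefore $M(\theta_1)=\alpha^2b$ and $M(\theta_2)=(1-\alpha)^2b$.
\end{proof}

The second inequality is responsible for the new rates. Among near-minimizers it bounds the Hilbert norm by the much weaker seminorm $\|\cdot\|_\Sigma$.

\begin{lemma}[Averaging parameters]\label{lem:param}
Under smoothness $s$ and curvature $\lambda$, all $\theta,\theta'\in\Theta$ satisfy
\[
\lambda\|\theta-\theta'\|^2\le2\exc(\theta)+2\exc(\theta')+16\big(\|\theta-\theta'\|_\Sigma^s\wedge1\big).
\]
\end{lemma}

\begin{proof}
Let $v=\theta-\theta'$ and $\bar f=(f_\theta+f_{\theta'})/2$. The loss is $4$-Lipschitz in the prediction, so by Jensen's inequality
\[
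L(f_{(\theta+\theta')/2})-L(\bar f)\le2\E|A_Xv|^s\le2\|v\|_\Sigma^s .
\]
This difference is also at most $4$. By convexity, $L(\bar f)\le\frac12(L(f_\theta)+L(f_{\theta'}))$. Definition~\ref{def:curv} now yields $\frac\lambda4\|v\|^2\le\frac12(\exc(\theta)+\exc(\theta'))+4(\|v\|_\Sigma^s\wedge1)$.
\end{proof}

\section{Symmetrization}

The offset in \cite{LRS15} is the squared distance to $f^*$. To make use of Lemma~\ref{lem:param}, we add the excess risk to it. Let
\[
\omega(\theta)^2=\|f_\theta-f^*\|_P^2+\exc(\theta),\qquad \Theta_t=\{\theta\in\Theta:\omega(\theta)\le t\}.
\]
With independent Rademacher signs $\epsilon_i$, write $R_ng=\frac1n\sum_i\epsilon_ig(X_i)$ and
\[
\varphi(t)=\E\sup_{\theta\in\Theta_t}|R_n(f_\theta-f^*)| .
\]

\begin{theorem}\label{thm:sym}
Let $r\ge\log(en)/n$ be such that $\varphi(t)\le t\sqrt r$ whenever $\sqrt r\le t\le4$. Then for every $u>0$, with probability at least $1-e^{-u}$,
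\[
\exc(\hpi)\le C\Big(r+\frac un\Big).
\]
\end{theorem}

The theorem holds for any model and any penalty. The delicate point is that $\theta_2$ need not be a near-minimizer. Lemma~\ref{lem:pred} shows that its weight $\alpha$ is then small enough to compensate. This proof and the other omitted proofs are in the appendix.

\section{Near-Minimizers: Covering and Critical Radius}

Throughout this section we assume smoothness $s$, curvature $\lambda$ and \eqref{eq:cap}. We set
\[
d=\kappa\lambda^{-q},\qquad p=q(2-s).
\]

\subsection{Covering Bounds}

For $\eta\in(0,1]$, call a subset of $\Theta$ an \emph{$\eta$-cell} if its diameter is at most $\eta$ in $\|\cdot\|_\Sigma$ and at most $(80\eta^s/\lambda)^{1/2}$ in $\|\cdot\|$.

\begin{lemma}\label{lem:cover}
For every $\eta\in(0,1]$, the set $\{\theta:\exc(\theta)\le16\eta^s\}$ can be partitioned into at most $e^{H(\eta)}$ $\eta$-cells, where
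\[
H(\eta)=\begin{cases}C_{q,s}\,d\,\eta^{-p},& s<2,\\ C_q\,d\log(e/\eta),& s=2.\end{cases}
\]
\end{lemma}

For comparison, the entropy exponent of a Hilbert ball under \eqref{eq:cap} can be as large as $2q$. Passing to the near-minimizers halves the exponent for a Lipschitz model, and it leaves a parametric entropy for a smooth model. The proof halves the scale repeatedly and uses Lemma~\ref{lem:param} to discard the small eigenvalues at each step. This iteration is borrowed from the squeezing argument for attractors of dissipative equations \cite{EFNT94}.

As in \cite{RST17}, we now pay separately for the number of cells and for the complexity of one cell. Let
\[
\psi(\eta)=\sup_{T}\ \sup_{\theta_0\in T}\ \E\sup_{\theta\in T}|R_n(f_\theta-f_{\theta_0})|,
\]
where $T$ ranges over the $\eta$-cells.

\begin{lemma}\label{lem:rad}
For $\eta\in(0,1]$ and $0<t\le4\eta^{s/2}$,
\begin{equation}\label{eq:phi}
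\varphi(t)\le C\left(\psi(\eta)+t\sqrt{\frac{1+H(\eta)}n}+\frac{1+H(\eta)}n\right).
\end{equation}
Furthermore, $\psi(\eta)\le C\eta\sqrt{d\eta^{-p}/n}$.
\end{lemma}

\subsection{Critical Radius}

Solving for $r$ in Theorem~\ref{thm:sym} gives our main upper bound.

\begin{theorem}\label{thm:main}
Assume smoothness $s$, curvature $\lambda$ and \eqref{eq:cap}, with $1\le d\le n$. Define
\[
r_n=\Big(\frac dn\Big)^{\frac{2}{2+q(2-s)}}\quad\text{if } s<2,\qquad\qquad r_n=\frac dn\log\frac{en}d\quad\text{if } s=2.
\]
For every $u>0$, with probability at least $1-e^{-u}$, the estimator \eqref{eq:star} satisfies
\[
\exc(\hpi)\le C_{q,s}\,r_n+C\,\frac un .
\]
\end{theorem}

\begin{proof}
Let $\sqrt{r_n}\le t\le4$ and take $\eta=t/4$, so that $t\le4\eta^{s/2}$. By the choice of $r_n$, both $d\eta^{-p}/n$ and $(1+H(\eta))/n$ are at most $C_{q,s}r_n$. Lemma~\ref{lem:rad} gives $\varphi(t)\le C_{q,s}t\sqrt{r_n}$. Also, $nr_n\ge n^{p/(2+p)}$ if $s<2$, and $nr_n\ge\log(en)$ if $s=2$. Hence Theorem~\ref{thm:sym} applies with $r=C_{q,s}r_n$.
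\end{proof}

With weight decay and $q=1$, we may take any $d\in[1,n]$ with $d\ge\tr\Sigma/\lambda$. This gives the rates stated in the introduction, with no condition on $P$ other than $|Y|\le1$ and a bound on $\tr\Sigma$.

\begin{remark}
As in \cite{SSS08}, the bound concerns the penalized risk, with the same penalty on both sides and leading constant one. We do not claim better rates for the unpenalized risk when $\lambda$ is tuned to vanish with $n$. The result is statistical: \eqref{eq:star} requires global minimization.
\end{remark}

\section{Examples}

We begin with networks of any depth. Let $X$ lie in the unit ball of a separable Hilbert space and let
\[
f_\theta(x)=G(Wx,\vartheta),\qquad \theta=(W,\vartheta),\qquad \pen(\theta)=\lambda\|\theta\|^2=\lambda\big(\|W\|_{\rm HS}^2+|\vartheta|^2\big),
\]
with $\lambda\le1$. The first layer $W$ has $k$ rows, the vector $\vartheta\in\R^m$ collects the other weights, and $G(0,0)=0$. Since $J(0)\le1$, every minimizer lies in $\Theta=\{\|\theta\|\le\lambda^{-1/2}\}$. We run the estimator on this ball.

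\begin{corollary}\label{cor:deep}
Let $b\ge1$ bound $|G|$ and the Lipschitz constant of $G$ on the Euclidean ball of radius $\lambda^{-1/2}$. Suppose $d=b^2(k+m)/\lambda\le n$. Then with probability at least $1-e^{-u}$,
\[
\exc(\hpi)\le Cb^2\Big(\Big(\frac dn\Big)^{2/3}+\frac un\Big).
\]
If $\nabla G$ is also $b$-Lipschitz on that ball, $(d/n)^{2/3}$ can be replaced by $(d/n)\log(en/d)$.
\end{corollary}

\begin{proof}
Divide $f_\theta$ and $Y$ by $b$, and the penalty by $b^2$. This does not change the estimator. Definition~\ref{def:smooth} now holds with $A_x\theta=(Wx,\vartheta)$, and $\tr\Sigma\le k+m$. Apply Theorem~\ref{thm:main} with $q=1$.
\end{proof}

Next consider two-layer ReLU networks of width $k$ in the same setting:
\[
f_\theta(x)=\sum_{j=1}^ka_j\ip{w_j}{x}_+,\qquad J(\theta)=L(f_\theta)+\lambda\sum_{j=1}^k\big(a_j^2+\|w_j\|^2\big).
\]
Let $J_k^*$ be the minimum of $J$ at width $k$. By homogeneity, the network $\widehat\theta=(\sqrt{1-\alpha}\,\theta_1,\sqrt\alpha\,\theta_2)$ of width $2k$ has exactly the predictions and the penalty of $\hpi$. So the next statement involves only ordinary networks and the ordinary weight decay objective.

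\begin{theorem}\label{thm:relu}
For all $k,n\ge1$, all $\lambda\in(0,1]$ and every distribution with $\|X\|\le1$ and $|Y|\le1$, with probability at least $1-e^{-u}$,
\[
J(\widehat\theta)-J_k^*\le C_\lambda\left(\min\Big\{\frac{k^{1/3}}{n^{2/3}},\frac1{\sqrt n}\Big\}+\frac un\right).
\]
\end{theorem}

Corollary~\ref{cor:deep} would give $k^{2/3}$ in place of $k^{1/3}$. The gain comes from a bound on $\psi$ that does not depend on the width. We obtain it by using an offset to decouple the neurons.

The last example has no penalty. Here $\exc$ is the usual excess loss and $\hpi$ is the usual Star estimator.

\begin{corollary}\label{cor:ball}
Let $\Theta=\{\|\theta\|\le B\}$ and $\pen=0$, and let the model have smoothness $s$. Put $L^*(R)=\min_{\|\theta\|\le R}L(f_\theta)$. If
\begin{equation}\label{eq:active}
L^*(R)\ge L^*(B)+\lambda(B^2-R^2)\quad\text{for all }R\in[0,B],
\end{equation}
then the problem has curvature $\lambda$, and Theorem~\ref{thm:main} applies.
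\end{corollary}

\begin{proof}
The midpoint of $\theta,\theta'\in\Theta$ has squared norm at most $B^2-\frac14\|\theta-\theta'\|^2$.
\end{proof}

Since $L^*$ is nonincreasing, \eqref{eq:active} holds for some $\lambda>0$ whenever $L^*$ has a negative left derivative at $B$. For every such distribution, the Star estimator has excess loss $O(n^{-2/3})$ on a Lipschitz model and $O(n^{-1}\log n)$ on a smooth one. The optimum need not be unique.

\section{Lower Bounds on Minimax Regret}

Both constructions use misspecification to cancel the penalty. Suppose that $\E[Y|X]=f_{\theta_0}+\xi$ and $\pen(\theta)=\lambda\|\theta\|^2$. Expanding the square gives
\begin{equation}\label{eq:tilt}
J(\pi)-J(\theta_0)=\|f_\pi-f_{\theta_0}\|_P^2+\int\big(U(\theta)-U(\theta_0)\big)\,d\pi(\theta),\qquad U(\theta)=\lambda\|\theta\|^2-2\E[\xi f_\theta].
\end{equation}
If $\theta_0$ minimizes $U$, then $\exc(\pi)\ge\|f_\pi-f_{\theta_0}\|_P^2$ for every mixture. It remains to choose $\xi$ so that $U$ has many minimizers.

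For the first result, let $\mathcal P_q$ be the set of distributions with $X$ in the unit ball of $\ell_2$ and $|Y|\le1$ for which $\Sigma=\E[X\otimes X]$ satisfies \eqref{eq:cap} with $\kappa=1$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,d_0>0$ with the following property. For each $s\in[1,2]$ there is a link $\sigma$ such that $f_\theta(x)=\sigma(\ip{\theta}{x})$, $\theta\in\ell_2$, has smoothness $s$ and, under weight decay, whenever $q\in(0,1]$ and $d_0\le d=\lambda^{-q}\le n$,
\[
\inf_{\widetilde\pi}\sup_{P\in\mathcal P_q}\E\,\exc(\widetilde\pi)\ge c_0\Big(\frac dn\Big)^{\frac2{2+q(2-s)}},\qquad\qquad
\inf_{\widetilde\theta}\sup_{P\in\mathcal P_q}\E\,\exc(\widetilde\theta)\ge c_0\Big(\frac dn\Big)^{1/2}.
\]
The first infimum is over all estimators that return a mixture, and the second is over those that return a single model.
\end{theorem}

For $s=1$ the link is a multiple of a smoothly clipped ReLU. Thus Theorem~\ref{thm:main} is sharp in $\lambda$ and $n$ up to constants when $s<2$. When $s=2$, the bounds differ by the factor $\log(en/d)$.

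\begin{theorem}\label{thm:relulower}
Let $k\ge2$, $n\ge4$ and $0<\lambda\le1/16$. For every estimator $\widetilde\theta$ that returns a two-layer ReLU network of any finite width, there is a distribution with $X$ in the unit ball of $\ell_2$ and $|Y|\le1$ such that
\[
\E J(\widetilde\theta)-J_k^*\ge\frac{c_1}{(\log k)^5}\min\Big\{\frac{k^{1/3}}{n^{2/3}},\frac1{\sqrt n}\Big\},
\]
where $c_1>0$ is an absolute constant.
\end{theorem}

For fixed $k$ and $\lambda$, the minimax rate is therefore exactly $n^{-2/3}$, and widths beyond $2k$ do not improve it. We have not determined the power of $\log k$ or the dependence on $\lambda$ in this example.

\appendix
\section{Proofs}

We use four standard facts.

\medskip\noindent\textbf{Concentration} (Talagrand's inequality; see \cite{Bou02,BBM05}). Let $Z=\sup_{g\in\mathcal G}|(\emp-\E)g|$ for a separable class with $|g|\le b$ and $\E g^2\le v^2$. With probability at least $1-e^{-u}$,
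\begin{equation}\label{eq:tal}
Z\le2\E Z+Cv\sqrt{u/n}+Cbu/n .
\end{equation}
This also applies to $\sup_g|R_ng|$, by treating $(\epsilon_i,X_i)$ as the sample.

\medskip\noindent\textbf{Contraction with an offset} \cite{MZ03}. If $|g_i(\theta)-g_i(\theta')|\le|h_i(\theta)-h_i(\theta')|$ for all $i,\theta,\theta'$, then for any function $F$,
\begin{equation}\label{eq:contr}
\E\sup_\theta\Big\{F(\theta)+\sum_i\epsilon_ig_i(\theta)\Big\}\le\E\sup_\theta\Big\{F(\theta)+\sum_i\epsilon_ih_i(\theta)\Big\}.
\end{equation}
For a class that contains $0$, we also use $\E\sup_g|R_ng|\le2\E\sup_gR_ng$.

\medskip\noindent\textbf{Vector contraction} \cite{Mau16}. If the same Lipschitz condition holds with vector-valued $h_i$ and the Euclidean norm, then
\begin{equation}\label{eq:vec}
\E\sup_\theta\sum_i\epsilon_ig_i(\theta)\le\sqrt2\,\E\sup_\theta\sum_i\ip{\zeta_i}{h_i(\theta)},
\end{equation}
where the $\zeta_i$ are independent vectors of independent signs.

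\medskip\noindent\textbf{Assouad's lemma} (see \cite[Chapter 2]{Tsy09}). Let $P_z$, $z\in\{\pm1\}^I$, satisfy $\mathrm{KL}(P_z\|P_{z'})\le1/(2n)$ whenever $z$ and $z'$ differ in one coordinate. Suppose that the excess risk of any output $\pi$ under $P_z$ is at least $\sum_{i\in I}Q_i(\pi,z_i)$, where $Q_i\ge0$ and $Q_i(\pi,1)+Q_i(\pi,-1)\ge\Gamma$. Then every estimator has expected excess risk at least $|I|\Gamma/4$ under some $P_z$. Indeed, by Pinsker's inequality the laws of the sample under neighboring $z$ are within $1/2$ in total variation, so each coordinate contributes at least $\Gamma/4$ on average over $z$. To check the hypothesis, note that the divergence between $\{\pm1\}$-valued variables with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sym}}]
Write $S=\E-\emp$ and $\ell_\theta=(f_\theta-Y)^2-(f^*-Y)^2$. Since $\hJ(\hpi)\le\hJ(\theta^*)$ and losses lie in $[0,4]$, we always have $\exc(\hpi)\le8$. We may therefore assume $r<1$.

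\emph{A uniform deviation bound.} Let $\mathcal G_t$ consist of the functions $\ell_\theta$ and $(f_\theta-f_{\theta'})^2$ for $\theta,\theta'\in\Theta_t$. They satisfy $|g|\le4$ and $\|g\|_P\le4t$. The first kind is a $4$-Lipschitz function of $f_\theta-f^*$, and the second is a $4$-Lipschitz function of $f_\theta-f_{\theta'}$. Symmetrization and \eqref{eq:contr} give $\E\sup_{\mathcal G_t}|Sg|\le C\varphi(t)$.

Apply \eqref{eq:tal} at each level $t=2^{2-j}\ge\sqrt r$, $j\ge0$, with $u$ replaced by $u+2\log(en)\le u+2nr$. There are fewer than $(en)^2$ levels. Any $\theta,\theta'\in\Theta_4$ belong to $\Theta_t$ for a level $t\le2\max\{\omega(\theta),\omega(\theta'),\sqrt r\}$. Hence, with $\rho=C(r+u/n)$, the following holds with probability at least $1-e^{-u}$ for all $\theta,\theta'\in\Theta_4$:
\begin{equation}\label{eq:event}
|S\ell_\theta|\le\sqrt\rho\,\omega(\theta)+\rho,\qquad
\big|S(f_\theta-f_{\theta'})^2\big|\le\sqrt\rho\,\big(\omega(\theta)+\omega(\theta')\big)+\rho .
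\end{equation}
We work on this event.

\emph{Localizing the two models.} Put $M=M(\theta^*)$, $M_i=M(\theta_i)$ and $\omega_i=\omega(\theta_i)$ for $i=1,2$. We have
\[
\exc(\theta_i)=\hJ(\theta_i)-\hJ(\theta^*)+S\ell_{\theta_i}=M_i-M+S\ell_{\theta_i}.
\]
By Lemma~\ref{lem:pred} this is at most $4+8$. Since $\|f_{\theta_i}-f^*\|_P^2\le4$, both $\theta_i$ lie in $\Theta_4$. The same lemma gives $M\ge0$ and $\|f_{\theta_i}-f^*\|_n\le2\sqrt{M_i}+2\sqrt M$. Using \eqref{eq:event} with $\theta'=\theta^*$,
\[
\omega_i^2\le M_i+4\big(\sqrt{M_i}+\sqrt M\big)^2+2\sqrt\rho\,\omega_i+2\rho .
\]
It follows that $\omega_i\le3(\sqrt{M_i}+\sqrt M+\sqrt\rho)$. Because $M_1\le M$ and $\alpha^2M_2\le M$, both $\omega_1$ and $\alpha\omega_2$ are at most $6\sqrt M+3\sqrt\rho$.

\emph{Conclusion.} Apply \eqref{eq:identity} to $J$ and to $\hJ$, and subtract:
\begin{align*}
\exc(\hpi)&=-M+(1-\alpha)S\ell_{\theta_1}+\alpha S\ell_{\theta_2}-\alpha(1-\alpha)S(f_{\theta_1}-f_{\theta_2})^2\\
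&\le-M+2\sqrt\rho\,(\omega_1+\alpha\omega_2)+2\rho\ \le\ -M+24\sqrt{\rho M}+14\rho\ \le\ 158\rho .\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
Let $T_0=\{\theta:\exc(\theta)\le16\eta^s\}$. By Lemma~\ref{lem:param}, $T_0$ is bounded. The same lemma shows that if $\tau\ge\eta$ and $T\subset T_0$ has $\|\cdot\|_\Sigma$-diameter at most $\tau$, then
\begin{equation}\label{eq:diam}
\lambda\|\theta-\theta'\|^2\le80(\tau^s\wedge1)\quad\text{for all }\theta,\theta'\in T.
\end{equation}
We show how to split such a $T$ into pieces of $\|\cdot\|_\Sigma$-diameter at most $\tau/2$. Set
\[
\mu_\tau=\frac{\lambda\tau^2}{1280(\tau^s\wedge1)},
\]
and let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\mu_\tau$. Its rank is at most $2N(\mu_\tau)$. By \eqref{eq:diam},
\[
\|(I-\Pi)(\theta-\theta')\|_\Sigma^2\le\mu_\tau\|\theta-\theta'\|^2\le\tau^2/16\quad\text{for all }\theta,\theta'\in T.
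\]
The set $\Pi T$ lies in a $\|\cdot\|_\Sigma$-ball of radius $\tau$ in the range of $\Pi$. By the volume bound, at most $17^{2N(\mu_\tau)}\le e^{6N(\mu_\tau)}$ balls of radius $\tau/8$ cover it. Partition $T$ according to these balls. Each piece has $\|\cdot\|_\Sigma$-diameter at most $\tau/4+\tau/4$.

Start from $T_0$ and $\tau=2^j\eta$ with $j$ large, and repeat this step until the diameter is at most $\eta$. The final pieces are $\eta$-cells by \eqref{eq:diam}. The logarithm of their number is at most $6\sum_{j\ge1}N(\mu_{2^j\eta})$. By \eqref{eq:cap}, $N(\mu_\tau)\le1280\,d\,\tau^{-p}$ for $\tau\le1$, and $N(\mu_\tau)\le1280\,d\,\tau^{-2q}$ for $\tau>1$. The terms with $\tau>1$ sum to at most $C_qd$. The remaining terms form a geometric series if $p>0$, and there are at most $\log_2(1/\eta)$ of them if $p=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rad}}]
Since $t^2\le16\eta^s$, Lemma~\ref{lem:cover} partitions $\Theta_t$ into at most $e^{H(\eta)}$ cells. For a cell $T$ of this partition, let $Z_T=\sup_{\theta\in T}|R_n(f_\theta-f^*)|$. Comparing with any one point of $T$ gives $\E Z_T\le\psi(\eta)+t/\sqrt n$. The functions $f_\theta-f^*$ are bounded by $2$ and have norm at most $t$. By \eqref{eq:tal} and a union bound, with probability at least $1-e^{-u}$,
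\[
\max_TZ_T\le2\psi(\eta)+\frac{2t}{\sqrt n}+Ct\sqrt{\frac{H(\eta)+u}n}+C\,\frac{H(\eta)+u}n .
\]
Integrating over $u$ proves \eqref{eq:phi}.

The bound on $\psi$ is the usual computation for an ellipsoid \cite{Men02}. Let $\mu=\lambda\eta^{2-s}/80$. For $\theta,\theta_0$ in an $\eta$-cell, $v=\theta-\theta_0$ satisfies $\ip{v}{(\Sigma+\mu)v}\le2\eta^2$. Apply \eqref{eq:vec} with $h_i(\theta)=A_{X_i}(\theta-\theta_0)$, and then the Cauchy--Schwarz inequality:
\[
\psi(\eta)\le\frac{4\eta}n\,\E\Big\|(\Sigma+\mu)^{-1/2}\sum_iA_{X_i}^*\zeta_i\Big\|\le4\eta\sqrt{\frac{N(\mu)}n}.
\]
Finally, $N(\mu)\le80\,d\,\eta^{-p}$ by \eqref{eq:cap}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relu}}]
Let $B=\lambda^{-1/2}$. Rescale as in Corollary~\ref{cor:deep}, with $b=B^2$ and $m=k$. This affects only constants that depend on $\lambda$. Lemma~\ref{lem:cover} with $s=q=1$ gives $1+H(\eta)\le C_\lambda k/\eta$. Let $Z=\sup_{\|w\|\le1}|R_n\ip{w}{\cdot}_+|$. By \eqref{eq:contr}, $\E Z\le2/\sqrt n$.

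Every $\theta\in\Theta$ has $|R_nf_\theta|\le B^2Z/2$, so $\varphi(t)\le C_\lambda/\sqrt n$ for all $t$. Theorem~\ref{thm:sym} with $r=C_\lambda/\sqrt n$ gives the second term in the minimum. From now on assume $k\le\sqrt n$.

We bound $\psi$. Fix $\theta_0=(a_j^0,w_j^0)_j\in\Theta$, and let $\theta\in\Theta$ satisfy $\|\theta-\theta_0\|\le\rho$. With $v_j=w_j-w_j^0$,
\[
f_\theta-f_{\theta_0}=\sum_j(a_j-a_j^0)\ip{w_j}{\cdot}_++\sum_ja_j^0g_{j,v_j},\qquad g_{j,v}=\ip{w_j^0+v}{\cdot}_+-\ip{w_j^0}{\cdot}_+ .
\]
The first sum contributes at most $\rho BZ$ to $R_n(f_\theta-f_{\theta_0})$. For any $\gamma>0$, the second contributes at most
\[
\gamma\rho^2+\sum_j\sup_v\big\{a_j^0R_ng_{j,v}-\gamma\|v\|^2\big\}.
\]
By \eqref{eq:contr}, the $j$th supremum has expectation at most
\[
\E\sup_v\Big\{|a_j^0|\Big\langle v,\frac1n\sum_i\epsilon_iX_i\Big\rangle-\gamma\|v\|^2\Big\}\le\frac{(a_j^0)^2}{4\gamma n}.
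\]
Summing over $j$ and optimizing $\gamma$ bounds the second contribution by $\rho B/\sqrt n$ in expectation. An $\eta$-cell has $\rho\le C_\lambda\sqrt\eta$, so $\psi(\eta)\le C_\lambda\sqrt{\eta/n}$.

Put $\eta_0=(k^2/n)^{1/3}\le1$ and $r_0=k^{1/3}n^{-2/3}$, so that $r_0=\sqrt{\eta_0/n}=k/(\eta_0n)$. For $\sqrt{r_0}\le t\le4$, apply \eqref{eq:phi} with $\eta=\max\{\eta_0,t^2/16\}$:
\[
\varphi(t)\le C_\lambda\Big(r_0+\frac t{\sqrt n}+t\sqrt{r_0}\Big)\le C_\lambda t\sqrt{r_0}.
\]
Theorem~\ref{thm:sym} with $r=C_\lambda r_0$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{The link.} Fix a smooth, odd, nondecreasing, $1$-Lipschitz function $\chi$ with $\chi(u)=u$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. Let
\[
\sigma=\sigma_{\rm o}+\sigma_{\rm e},\qquad \sigma_{\rm o}=c\chi,\qquad \sigma_{\rm e}=c|\chi|^s .
\]
The map $u\mapsto|u|^s$ is $4$-Lipschitz on $[-2,2]$, and its second differences at step $h$ are at most $2|h|^s$. Those of $\chi$ are at most $C\min\{h^2,|h|\}\le C|h|^s$. So for a small absolute constant $c\le1/24$, the model has smoothness $s$ and $|\sigma|\le1/4$. Note that $\sigma_{\rm e}(u)\le c|u|^s$, with equality on $[-1,1]$. We take $d_0=2/c$.

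\emph{The distributions.} Let $1\le D\le n$ be an integer, and let $X$ be uniform on $\{\pm be_a:a\le D\}$, where $b^2=D^{1-1/q}\le1$. Then $\Sigma$ has $D$ nonzero eigenvalues, all equal to $D^{-1/q}$. Hence $N(\mu)\le D\min\{1,D^{-1/q}/\mu\}\le\mu^{-q}$. For $z\in\{\pm1\}^D$, let $Y\in\{\pm1\}$ have
\[
\E[Y\mid X=\pm be_a]=\bar y\pm\delta z_a,\qquad \delta=c\sqrt{D/n},
\]
where $\bar y$ will satisfy $|\bar y\pm\delta|\le3/4$. Neighboring distributions then have divergence at most $10\delta^2/D\le1/(2n)$. In the coordinates $u_a=b\theta_a$, the penalty is at least $\frac1D\sum_{a\le D}\Lambda u_a^2$, where $\Lambda=(D/d)^{1/q}$. Equality holds when the other coordinates of $\theta$ vanish.

\emph{Mixtures.} With $p=q(2-s)$, take
\[
D=\Big\lfloor\frac c2\,n\Big(\frac dn\Big)^{2/(2+p)}\Big\rfloor,\qquad \eta=\sqrt{D/n},\qquad \gamma=\frac{\Lambda\eta^{2-s}}{cs},\qquad \bar y=\gamma+\sigma_{\rm e}(\eta).
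\]
We have $1\le D\le n$ because $d_0\le d\le n$. Also,
\[
\Lambda\eta^{2-s}=\Big(\frac nd\Big(\frac Dn\Big)^{1+p/2}\Big)^{1/q}\le\frac c2,
\]
so $\gamma\le1/2$. Let $\theta^z$ have coordinates $u_a=\eta z_a$. Then $\E[Y|X]=f_{\theta^z}+\gamma$, which lies in $[-3/4,3/4]$.

By the choice of $\gamma$, the function $\Lambda u^2-2\gamma c|u|^s$ is minimized at $u=\pm\eta$. (For $s=2$ it is identically zero.) The function $\Lambda u^2-2\gamma\sigma_{\rm e}(u)$ is no smaller and agrees with it at $\pm\eta$, so it is minimized there too. Thus every $\theta^z$ minimizes $U$ in \eqref{eq:tilt} with $\xi=\gamma$. Keeping only the odd part of $f_\pi-f_{\theta^z}$, we get
\[
\exc(\pi)\ge\|f_\pi-f_{\theta^z}\|_P^2\ge\frac1D\sum_a\Big(\int\sigma_{\rm o}(u_a)\,d\pi-\delta z_a\Big)^2 .
\]
Assouad's lemma with $\Gamma=2\delta^2/D$ gives the lower bound $c^2D/(2n)$, which is the first claim.

\emph{Single models.} Take $D=\lfloor cd/2\rfloor$ and $\bar y=1/2$, so that $\Lambda\le c/2$. Define the even function
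\[
h(u)=\big(\sigma_{\rm e}(u)-\tfrac12\big)^2+\sigma_{\rm o}(u)^2+\Lambda u^2 .
\]
Then $\exc(\theta)\ge\sum_aQ_a(\theta,z_a)$, where
\[
D\,Q_a(\theta,z_a)=h(u_a)-2\delta z_a\sigma_{\rm o}(u_a)-\min_u\big\{h(u)-2\delta z_a\sigma_{\rm o}(u)\big\}\ge0 .
\]
We have $h(1)=\frac14-c+2c^2+\Lambda\le\frac14-\frac c3$, while $h\ge\frac14-\sigma_{\rm e}$. So a minimizer $u^*$ of $h$ has $\sigma_{\rm e}(u^*)\ge c/3$, and hence $|\sigma_{\rm o}(u^*)|\ge c/3$. Testing the minima at $\pm u^*$ gives
\[
D\big(Q_a(\theta,1)+Q_a(\theta,-1)\big)\ge2h(u_a)-2h(u^*)+4\delta|\sigma_{\rm o}(u^*)|\ge4c\delta/3 .
\]
Assouad's lemma gives the lower bound $c\delta/3$, which is the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relulower}}]
Let $\nu$ be the largest odd integer with $2^\nu\le\min\{k,\sqrt n\}$. Set
\[
K=2^\nu,\qquad D=\big\lceil\nu^{3/2}(n/K^2)^{1/3}\big\rceil\ge\nu^{3/2}.
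\]
Let $V=\{e_0,g_1,\ldots,g_\nu,e_1,\ldots,e_D\}$ be orthonormal. Give its elements the weights $b_{g_i}=1/(2\nu)$ and $b_{e_a}=1/(2D)$ for $a\ge1$, and choose $b_{e_0}>0$ so that $\sum_vb_v^2=1$. Then $\sum_vb_v\le2$.

\emph{The networks.} Let $z=(z_{y,a})$ be an array of signs indexed by $y\in\{\pm1\}^\nu$ and $1\le a\le D$, which is odd in the sense that $z_{-y,a}=-z_{y,a}$. It has $KD/2$ free entries. Define unit vectors $w_y$ and a function $f_z$ with values in $[0,1/4]$ by
\[
w_y=b_{e_0}e_0+\frac1{2\nu}\sum_iy_ig_i+\frac1{2D}\sum_az_{y,a}e_a,\qquad f_z(x)=\frac1{4K}\sum_y\ip{w_y}{x}_+ .
\]
The function $f_z$ is realized by the network $\theta^z$ of width $K\le k$ with outer weights $(4K)^{-1/2}$ and inner weights $(4K)^{-1/2}w_y$.

\emph{The distributions.} For each $v\in V$, put mass $b_v/8$ on $v$ and on $-v$. Spread the remaining mass, which is at least $1/2$, uniformly over the unit vectors
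\[
x_{y',a}=\frac1{\sqrt2}\Big(\frac1{\sqrt\nu}\sum_iy'_ig_i+e_a\Big),\qquad y'\in\{\pm1\}^\nu,\quad 1\le a\le D .
\]
Let $\xi=8\lambda$ on the points $\pm v$ and $\xi=0$ elsewhere. Under $P_z$, the label $Y\in\{\pm1\}$ has conditional mean $f_z+\xi\in[0,3/4]$. For every $w$,
\[
0\le\E\big[\xi(X)\ip{w}{X}_+\big]=\lambda\sum_vb_v|\ip{w}{v}|\le\lambda\|w\|,
\]
with equality on the right for each $w_y$. Hence a network of any width has
\[
U(\theta)\ge\lambda\sum_j\big(|a_j|-\|w_j\|\big)^2\ge0,
\]
while $U(\theta^z)=0$. By \eqref{eq:tilt}, $J(\theta)-J_k^*\ge\|f_\theta-f_z\|_P^2$.

\emph{Divergences.} Since $z$ is odd, the values $f_z(\pm v)$ do not depend on $z$. At the other points,
\[
\ip{w_y}{x_{y',a}}=\frac1{2\sqrt2}\Big(\frac{\ip{y}{y'}}{\nu^{3/2}}+\frac{z_{y,a}}D\Big).
\]
Because $\nu$ is odd and $D\ge\nu^{3/2}$, this is nonnegative if $\ip{y}{y'}>0$ and nonpositive otherwise. Write $\E_y$ for the uniform average, and use $\E_yz_{y,a}=0$. We obtain
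\begin{equation}\label{eq:affine}
f_z(x_{y',a})=F(y')+\frac1{16\sqrt2\,D}\,\E_y\big[\sgn\ip{y}{y'}\,z_{y,a}\big],
\end{equation}
where $F$ does not depend on $z$. Flipping one free entry changes $f_z$ by $1/(4\sqrt2DK)$ on a set of mass at most $1/D$, and on this set the conditional means lie in $[0,1/4]$. The divergence is therefore at most $1/(30D^3K^2)\le1/(2n)$.

\emph{Separation.} The average in \eqref{eq:affine} is a convolution with the majority function on $\{\pm1\}^\nu$. Write $\nu=2l+1$. By \cite[Theorem 5.19]{OD14}, the Fourier coefficient of majority on a set of size $2j+1$ has absolute value
\[
m_j=\binom lj\binom{2l}{2j}^{-1}\binom{2l}l4^{-l}.
\]
Vandermonde's identity and the log-concavity of binomial coefficients give $\binom{2l}{2j}\le\nu\binom lj^2$. Also, $\binom{2l}{2j}\le\binom{2l}l$ and $\binom{2l}l\ge4^l/\nu$. Together these yield $m_j^2\ge4^{-l}/\nu^2=2/(\nu^2K)$.

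On the support of $X$, extend $z\mapsto f_z$ affinely to real odd arrays by \eqref{eq:affine}. An odd function of $y$ has Fourier coefficients only on sets of odd size. So by Parseval's identity,
\[
\|f_z-f_{z'}\|_P^2\ge\frac1{1024D^3}\cdot\frac2{\nu^2K}\sum_a\E_y(z_{y,a}-z'_{y,a})^2=\frac1{256\,\nu^2D^3K^2}\sum_{i}(z_i-z_i')^2,
\]
where the last sum runs over the free entries. Given any network $\theta$, let $f_{\widetilde z}$ be the $L_2$ projection of $f_\theta$ onto this affine family. The law of $X$ is the same for all $z$, so $\widetilde z$ depends only on $\theta$, and $\|f_\theta-f_z\|_P\ge\|f_{\widetilde z}-f_z\|_P$. Assouad's lemma applies with $|I|=KD/2$ and $\Gamma=1/(128\nu^2D^3K^2)$. It gives the lower bound
\[
\frac1{1024\,\nu^2D^2K}\ \ge\ \frac{K^{1/3}}{4096\,\nu^5\,n^{2/3}} .
\]
The theorem follows, because $K\ge\frac14\min\{k,\sqrt n\}$ and $\nu\le\log_2k$.
\end{proof}

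\end{document}
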